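# Systematic codes beyond the Tsfasman–Vlăduţ–Zink bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a closed-formula lower bound for systematic codes, valid whenever there is a function field with sufficiently many rational places. Let $A(q)$ be Ihara's constant. It follows that, for every prime power $q$ and every relative distance $0<\delta<1-1/A(q)$, systematic codes reach the asymptotic rate
$$\Big(1-\delta-\frac1{A(q)}\Big)\Big(1+\frac{q-1}{45\,q^4\ln q}\Big).$$
This is strictly above the Tsfasman–Vlăduţ–Zink bound. For fixed $\delta$ and large square $q$, the gain has order $q^{-3}/\ln q$, as in Elkies' bound for unrestricted codes, but with a smaller constant. The proof is not constructive.

## 1 Introduction

What is known about the size of the best codes varies with the structure that the codes are required to have. We consider three nested families. **Linear codes** are subspaces of $\mathbb F_q^n$. **Systematic codes** carry every possible message unchanged in their first $k$ coordinates, followed by check symbols that may depend on the message in any way. **Non-linear codes** are arbitrary subsets of $\mathbb F_q^n$. Their best asymptotic rates at relative distance $\delta$ satisfy
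$$\alpha^{\rm lin}_q(\delta)\le\alpha^{\rm sys}_q(\delta)\le\alpha_q(\delta).$$

Bellini, Guerrini and Sala [2] pointed out that the middle family had no bounds of its own. They sharpened an upper bound of Litsyn and Laihonen [6] for codes containing a large systematic subcode. Later work [1, 5] gave further upper bounds, and also systematic codes that violate the Griesmer bound. None of these results improves the lower bounds on $\alpha_q^{\rm sys}$, and it is natural to ask whether non-linearity can still raise the rate once the message must appear in clear.

For large alphabets the benchmark is the Tsfasman–Vlăduţ–Zink (TVZ) bound [12]:
$$\alpha_q^{\rm lin}(\delta)\ge R_{\rm TVZ}(\delta):=1-\delta-1/A(q).\tag{1}$$
For square $q\ge49$ it beats the Gilbert–Varshamov (GV) bound on an interval. Vlăduţ [13] and Xing [14] improved it with linear codes near the ends of this interval. In the central part we know of no linear codes that do better than (1).

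Non-linear codes do better. This was discovered by Xing [15], and Elkies [4], Niederreiter and Özbudak [7] and Stichtenoth and Xing [10] obtained
$$\alpha_q(\delta)\ge R_{\rm TVZ}(\delta)+\log_q(1+q^{-3}).\tag{2}$$
See [8] for refinements and [3] for a survey. The proofs of (2) count codewords, and give no set of coordinates on which every message occurs. To our knowledge, all lower bounds on $\alpha_q^{\rm sys}$ proved so far come from linear codes.

In this paper we prove a closed-formula bound for systematic codes (Bound $\mathcal C$). Its asymptotic form (Bound $\mathcal D$) is
$$\alpha_q^{\rm sys}(\delta)\ge R_{\rm TVZ}(\delta)\Big(1+\frac{q-1}{45\,q^4\ln q}\Big),\qquad 0<\delta<1-1/A(q).$$
Thus systematic codes keep at least the fraction $(1-1/q)R_{\rm TVZ}(\delta)/45$ of the gain in (2). We do not obtain the whole gain, and we prove no upper bound for linear codes.

As in [10], we use functions with a few poles at the evaluation places. The difficulty is to find such a function for *every* message, when on average there are barely enough of them. We therefore also let the function disagree with the message in a few positions. A disagreement costs half as much distance as a pole, but it creates no new function. Section 3 shows, through Hall's theorem, that the two devices can be mixed so as to serve all messages. In Section 4 we prove the two bounds, and in Section 5 we compare them with the known ones.

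Two further ideas are borrowed: averaging over divisor classes [13, 14], and deducing covering properties from the dual code by character sums (see e.g. [11]). For background on function fields we refer to [9].

## 2 Preliminaries

Let $q$ be a prime power and $\mathbb F=\mathbb F_q$. An $(n,k,q)$ **systematic code** is the image of a map $\phi:\mathbb F^k\to\mathbb F^n$ with $\phi(x)_i=x_i$ for all $x$ and all $i\le k$. We write $\mathrm w(\cdot)$ for the Hamming weight.

**Definition 2.1.** If $k(n,d)$ is the largest $k$ for which an $(n,k,q)$ systematic code of distance at least $d$ exists, then
$$\alpha_q^{\rm sys}(\delta)=\limsup_{n\to\infty}\frac{k(n,\lceil\delta n\rceil)}{n}.$$

Fix a non-trivial additive character $\psi$ of $\mathbb F$. Let $W$ be a finite vector space over $\mathbb F$, with dual $W^*$. For $S\subseteq W$ and $y\in W^*$ put
$$\widehat S(y)=\sum_{w\in S}\psi(y(w)).$$
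We denote by $\mathbb E$ the mean over $W^*$, so Parseval's identity reads $\mathbb E|\widehat S|^2=|S|$. For a subspace $U\subseteq W$, the annihilator $U^\perp\subseteq W^*$ is the dual of $W/U$.

A **function field** is always in one variable, with full constant field $\mathbb F$. If $N_q(g)$ is the largest number of rational places in genus $g$, then $A(q)=\limsup_g N_q(g)/g$. One has $0<A(q)\le\sqrt q-1$, with equality on the right when $q$ is a square.

Let $K$ be a function field of genus $g$ and class number $h$. For a divisor $G$, let $\mathbb A(G)$ be the space of adeles $a$ with $v_P(a)\ge-v_P(G)$ for all $P$, and let $L(G)=K\cap\mathbb A(G)$. We use the following standard facts [9, Chapters 1 and 5].

**(F1)** There are $h$ divisor classes of each degree. Each has a representative whose support avoids any given finite set of places.

**(F2)** A non-zero linear functional $\omega$ on the adeles that vanishes on $\mathbb A(G)+K$ is a Weil differential, and its divisor satisfies $(\omega)\ge G$. This divisor lies in the canonical class, has degree $2g-2$, and determines $\omega$ up to a factor in $\mathbb F^*$. Moreover, $v_P(\omega)\ge r$ if and only if $\omega$ vanishes on all adeles supported at $P$ with valuation at least $-r$.

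**(F3)** For $0<z<1/q$,
$$\zeta(z):=\sum_{H\ge0}z^{\deg H}=\prod_P\frac1{1-z^{\deg P}}=\frac{\prod_{\nu=1}^{2g}(1-\lambda_\nu z)}{(1-z)(1-qz)},$$
where $|\lambda_\nu|=\sqrt q$ and $\prod_\nu(1-\lambda_\nu/q)=hq^{-g}$.

## 3 A first result on coset representatives

This section is purely combinatorial. From now on,
$$b=\Big\lceil\frac{22q^4}{q-1}\Big\rceil,\qquad \beta=b(q-1),\qquad t=\Big\lfloor\frac k{2b}\Big\rfloor,$$
so that $22q^4\le\beta\le22q^4+q$. We assume $t\ge1$.

Let $W=(\mathbb F^2)^k$, and write its elements as $w=(w_1,\dots,w_k)$ with $w_i=(e_i,\xi_i)$. In Section 4, $w_i$ will stand for the first two terms of a Laurent expansion.

**Definition 3.1.** The **polar part** of $w$ is $e(w)=(e_1,\dots,e_k)\in\mathbb F^k$. The **cost** of $w$ is
$$\mathrm{cost}(w)=\mathrm w(e(w))+|\{i\mid w_i\ne0\}|.$$

A functional $y\in W^*$ has components $y_1,\dots,y_k$, each a functional on $\mathbb F^2$. We say that $y_i$ has

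- type $0$ if $y_i(0,1)\ne0$;
- type $1$ if $y_i(0,1)=0$ but $y_i\ne0$;
- type $2$ if $y_i=0$.

The **type** of $y$ is the resulting vector $\theta\in\{0,1,2\}^k$. If we put
$$\pi_0(z)=1-z,\qquad\pi_1(z)=z(1-z),\qquad\pi_2(z)=z^2,$$
then the proportion of functionals of type $\theta$ is $\pi(\theta)=\prod_i\pi_{\theta_i}(1/q)$.

Fix disjoint blocks $B_1,\dots,B_{2t}\subseteq\{1,\dots,k\}$, each of size $b$. For $1\le s\le t$ we define two subsets of $W$.

- $E_s$ consists of the vectors with exactly one non-zero component in each of $B_1,\dots,B_s$ and none elsewhere, where each non-zero component has $e_i\ne0$.
- $Z_s$ consists of the vectors with exactly one non-zero component in each of $B_{2s+1},\dots,B_{2t}$ and none elsewhere, where each non-zero component has $e_i=0$. In particular $Z_t=\{0\}$.

Then $|E_s|=(q\beta)^s$ and $|Z_s|=\beta^{2(t-s)}$. For $u\in E_s$ and $v\in Z_s$ we have
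$$e(u+v)=e(u),\qquad \mathrm{cost}(u+v)=2s+2(t-s)=2t.\tag{3}$$

Finally, let $p_1=8$ and $p_2=\log_2\beta$, and define on $W^*$ the function
$$\Phi(y)=1+\sum_{s=1}^t\Bigg(\frac{|\widehat{E_s}(y)|^2}{|E_s|}+\sum_{p\in\{p_1,p_2\}}\frac{|\widehat{Z_s}(y)|^p}{(p\beta)^{p(t-s)}}\Bigg).$$
Since $\beta\ge22q^4>256$, the two exponents satisfy
$$8=p_1<p_2\le2\sqrt\beta\le2\beta/q^2.\tag{4}$$

**Lemma 3.2.** *The value $\Phi(y)$ depends only on the type of $y$, and $\mathbb E\,\Phi\le3t+1$.*

*Proof.* Let $y$ have type $\theta$. Summing block by block gives
$$\widehat{E_s}(y)=\prod_{l=1}^s\sum_{i\in B_l}\big(q^2\mathbf 1_{\theta_i=2}-q\mathbf 1_{\theta_i\ge1}\big),\qquad
\widehat{Z_s}(y)=\prod_{l=2s+1}^{2t}Y_l,$$
where $Y_l=\sum_{i\in B_l}(q\mathbf 1_{\theta_i\ge1}-1)$. This proves the first claim.

For uniform $y$ the variables $Y_l$ are independent. Each is a sum of $b$ independent terms with mean $0$, variance $q-1$ and absolute value less than $q$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have
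$$\mathbb E\exp(\pm\eta Y_l)\le\exp(\eta^2\beta)\qquad\text{for }0<\eta\le1/q.$$
Let $p\in\{p_1,p_2\}$ and $\eta=\sqrt{p/(2\beta)}$, which is admissible by (4). From $|x|^p\le(p/(\mathrm e\eta))^p\exp(\eta|x|)$ we get
$$\mathbb E|Y_l|^p\le2\,(2/\mathrm e)^{p/2}(p\beta)^{p/2}\le(p\beta)^{p/2},$$
because $p\ge8$. Hence $\mathbb E|\widehat{Z_s}|^p\le(p\beta)^{p(t-s)}$. Also $\mathbb E|\widehat{E_s}|^2=|E_s|$. So each of the $3t+1$ terms of $\Phi$ has mean at most $1$. ∎

The next theorem is the main step towards Bound $\mathcal C$.

**Theorem 3.3.** *Let $U$ be a subspace of $W$ and let $T=1+\sum_{y\in U^\perp\setminus\{0\}}\Phi(y)$. Suppose that*
$$16\beta T\le(\beta/8)^t.\tag{5}$$
*Then one can choose in every coset of $U$ a vector of cost at most $2t$, in such a way that the chosen vectors have pairwise distinct polar parts.*

*Proof.* Join a coset $\sigma\in W/U$ to a vector $e\in\mathbb F^k$ if $\sigma$ contains a vector with polar part $e$ and cost at most $2t$. We need a matching that covers $W/U$. If there is none, Hall's theorem gives a set $X\subseteq W/U$ whose neighbourhood $\Gamma$ satisfies $|\Gamma|<|X|$. We derive a contradiction.

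Since $\Phi\ge1$, we have $|X|\le|W/U|=|U^\perp|\le T$. Let $s$ be the least integer with $\beta^s\ge2|X|$. By (5),
$$1\le s\le t,\qquad |X|>\frac{\beta^s}{2\beta}.\tag{6}$$

Let $E'=\{u\in E_s\mid e(u)\notin\Gamma\}$. At most $q^s$ elements of $E_s$ share a given polar part, so
$$|E'|\ge|E_s|-q^s|X|\ge|E_s|/2.$$
By (3), no sum $u+v$ with $u\in E'$ and $v\in Z_s$ lies in a coset belonging to $X$. Orthogonality of the characters of $W/U$ then gives
$$\sum_{y\in U^\perp}\widehat{E'}(y)\,\widehat{Z_s}(y)\,\overline{\widehat X(y)}=0.$$
Separating the term $y=0$, we obtain
$$|E'|\,|Z_s|\,|X|\le\sum_{y\in U^\perp\setminus\{0\}}|\widehat{E'}(y)|\,|\widehat{Z_s}(y)|\,|\widehat X(y)|.\tag{7}$$

Let $p\in\{p_1,p_2\}$ and define $r>2$ by $1/r=1/2-1/p$. We estimate the three factors in (7).

The sum $\sum_{y\in U^\perp}|\widehat{E'}(y)|^2$ equals $|U^\perp|$ times the number of pairs $(u,u')\in E'\times E'$ with $u-u'\in U$. It can therefore only grow when $E'$ is replaced by $E_s$. By the definition of $T$,
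$$\sum_{y\in U^\perp}|\widehat{E'}(y)|^2\le|E_s|^2+T|E_s|,\qquad
\sum_{y\in U^\perp\setminus\{0\}}|\widehat{Z_s}(y)|^p\le T(p\beta)^{p(t-s)}.$$
From $|\widehat X|\le|X|$ and Parseval's identity on $W/U$,
$$\sum_{y\in U^\perp}|\widehat X(y)|^r\le|X|^{r-2}\,|U^\perp|\,|X|\le T|X|^{r-1}.$$

Hölder's inequality with exponents $2,p,r$ now turns (7) into
$$\tfrac12|E_s|\,\beta^{2(t-s)}|X|\le\big(|E_s|^2+T|E_s|\big)^{1/2}\,T^{1/2}\,(p\beta)^{t-s}\,|X|^{1/2+1/p}.$$
Squaring and rearranging,
$$|X|^{1-2/p}(\beta/p)^{2(t-s)}\le4T\big(1+T/|E_s|\big).$$
Together with (6), this gives for both values of $p$
$$\beta^{s(1-2/p)}\Big(\frac\beta p\Big)^{2(t-s)}<8\beta T\Big(1+\frac T{(q\beta)^s}\Big).\tag{8}$$

Suppose first that $T\le(q\beta)^s$, and take $p=p_2$. Then $\beta^{1-2/p}=\beta/4$, and $(\beta/p)^2\ge\beta/4$ by (4). So (8) gives $(\beta/4)^t<16\beta T$, contradicting (5).

Suppose instead that $T>(q\beta)^s$, and take $p=8$. Then (8) gives
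$$(q\beta^{7/4})^s(\beta/8)^{2(t-s)}<16\beta T^2.$$
Since $\beta^{1/4}\le64q$, we have $q\beta^{7/4}\ge(\beta/8)^2$. Hence $(\beta/8)^{2t}<(16\beta T)^2$, again contradicting (5). ∎

## 4 An improvement of the Tsfasman–Vlăduţ–Zink bound

Bound (1) is the limit of Goppa's bound [9, Chapter 2], which in our notation reads as follows.

**Theorem 4.1 (Goppa bound).** *Suppose that a function field of genus $g$ has at least $n$ rational places, and let $1\le k\le n-g$. Then there is a linear code of length $n$, dimension $k$ and distance $d\ge n-k+1-g$.*

We will add to the right-hand side a term that grows linearly with $k$.

Let $K$ be a function field of genus $g$ with distinct rational places $P_1,\dots,P_n$. Let $2b\le k\le n$ and $D=P_1+\dots+P_k$, and choose a local parameter $\tau_i$ at each $P_i$. We call a divisor **admissible** if its support avoids $P_1,\dots,P_n$.

For admissible $G$, each $f\in L(G+D)$ has expansions
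$$f=e_i\tau_i^{-1}+\xi_i+O(\tau_i)\quad\text{at }P_i,\qquad1\le i\le k.$$
Put $J(f)=((e_i,\xi_i))_{i\le k}\in W$, and let $U_G=J(L(G+D))$. We first show that, for a suitable $G$, sums over $U_G^\perp$ are not much larger than for a random subspace.

**Lemma 4.2.** *Let $1\le j\le n$, and let $\varphi:W^*\to[0,\infty)$ depend only on the type. There is an admissible divisor $G$ of degree $k+g-1-j$ such that*
$$\sum_{y\in U_G^\perp\setminus\{0\}}\varphi(y)\le2000\,(n+g)\,q^j\,\mathbb E\varphi.$$

*Proof.* By (F1) we can choose one admissible divisor in each of the $h$ classes of degree $k+g-1-j$. Let $G$ run over these divisors.

The expansions at $P_1,\dots,P_k$ identify $W$ with $\mathbb A(G+D)/\mathbb A(G-D)$. Therefore
$$W/U_G\cong\frac{\mathbb A(G+D)+K}{\mathbb A(G-D)+K}.$$
So every non-zero $y\in U_G^\perp$ extends to a non-zero functional $\omega$ on the adeles that vanishes on $\mathbb A(G-D)+K$. By (F2), the divisor
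$$H=(\omega)-G+D$$
is effective, of degree $a=g-1+j$. Again by (F2), $y_i(0,1)=0$ exactly when $v_{P_i}(\omega)\ge0$, and $y_i=0$ exactly when $v_{P_i}(\omega)\ge1$. Thus the type $\theta$ of $y$ is given by
$$\theta_i=\min\{v_{P_i}(H),2\},\qquad1\le i\le k.\tag{9}$$

The divisor $H$ determines the class of $G$, because $H+G-D$ is canonical. It then determines $G$, and $\omega$ up to a scalar. Let $M_\theta$ be the number of effective divisors of degree $a$ that satisfy (9). It follows that the number of non-zero $y\in U_G^\perp$ of type $\theta$, averaged over $G$, is at most $(q-1)M_\theta/h$.

By the Euler product in (F3), the effective divisors satisfying (9) have generating function $\zeta(z)\prod_i\pi_{\theta_i}(z)$. Its coefficients are non-negative, so
$$M_\theta\le z^{-a}\,\zeta(z)\prod_{i=1}^k\pi_{\theta_i}(z)\qquad\text{for }0<z<1/q.$$
Let $N=n+g$ and $z=(1-1/N)/q$. We bound the three factors.

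1. Since $a\le N$, we have $z^{-a}\le4q^a$.
2. For each $\nu$,
$$\frac{|1-\lambda_\nu z|}{|1-\lambda_\nu/q|}\le1+\frac1{N(\sqrt q-1)}\le1+\frac5{2N}.$$
Also $1-qz=1/N$ and $1-z\ge(q-1)/q$. Hence $\zeta(z)\le\mathrm e^5\,hq^{-g}\,Nq/(q-1)$.
3. Each $\pi_{\theta_i}(z)$ is at most $(1+1/N)\pi_{\theta_i}(1/q)$, so their product is at most $\mathrm e\,\pi(\theta)$.

Altogether,
$$\frac{(q-1)M_\theta}{h}\le4\mathrm e^6Nq^j\pi(\theta)\le2000\,Nq^j\pi(\theta).$$
Multiply by the value of $\varphi$ on type $\theta$ and sum over $\theta$. The required inequality then holds on average over $G$, and so for some $G$. ∎

We can now prove our main result.

**Theorem 4.3 (Bound $\mathcal C$).** *Suppose that a function field of genus $g$ over $\mathbb F_q$ has at least $n$ rational places, and let $1\le k\le n$. Put $b=\lceil22q^4/(q-1)\rceil$, $t=\lfloor k/(2b)\rfloor$ and*
$$\Delta=\Big\lfloor\frac t{\ln q}-1-2\log_q\big(256(n+g)\big)\Big\rfloor.$$
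*If $\Delta\ge1$, there is an $(n,k,q)$ systematic code of distance*
$$d\ge n-k+1-g+\Delta.$$

*Proof.* The hypothesis implies $t\ge1$. Let $j=4t+\Delta$, so that $1\le j\le6t\le n$, and let $m=k+g-1-j$.

Apply Lemma 4.2 to $\Phi$, as Lemma 3.2 allows. We obtain an admissible $G$ of degree $m$ for which the quantity $T$ of Theorem 3.3, with $U=U_G$, satisfies
$$T\le1+2000(n+g)(3t+1)q^j\le8001\,t\,(n+g)\,q^j.$$
Using $\beta t\le qk/2$, then the definition of $\Delta$, and finally $8\mathrm e<22$, we get
$$16\beta T\le2^{16}(n+g)^2q^{j+1}\le(\mathrm e\,q^4)^t\le(\beta/8)^t.$$
So (5) holds, and we fix coset representatives as in Theorem 3.3.

We encode a message $x\in\mathbb F^k$ as follows.

1. Let $\tilde x=((0,x_i))_{i\le k}\in W$, and let $w(x)$ be the representative of the coset $-\tilde x+U_G$.
2. Since $\tilde x+w(x)\in U_G$, we can choose $f_x\in L(G+D)$ with $J(f_x)=\tilde x+w(x)$.
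3. Put $\phi(x)=\big(x_1,\dots,x_k,f_x(P_{k+1}),\dots,f_x(P_n)\big)$.

The function $f_x$ has no pole at $P_{k+1},\dots,P_n$, so $\phi$ is well defined and its image is a systematic code. By step 2, for $i\le k$,
$$w(x)_i=0\quad\Longrightarrow\quad f_x\text{ is regular at }P_i\text{ and }f_x(P_i)=x_i.\tag{10}$$

Let $x\ne x'$, and write $w=w(x)$, $w'=w(x')$ and $f=f_x-f_{x'}$. We claim that $f\ne0$. If $w=w'$, then $J(f)=\tilde x-\tilde x'\ne0$. If $w\ne w'$, then $J(f)$ has polar part $e(w)-e(w')$, which is non-zero by Theorem 3.3.

Let $D'$ be the sum of the places $P_i$ at which $e(w)$ or $e(w')$ is non-zero. Then
$$f\in L(G+D'),\qquad\deg D'\le\mathrm w(e(w))+\mathrm w(e(w')).$$
Let $S$ be the set of $i\le k$ with $w_i\ne0$ or $w'_i\ne0$. Let $I$ be the set of positions outside $S$ where $\phi(x)$ and $\phi(x')$ agree. By (10) and step 3, $f$ vanishes at $P_i$ for each $i\in I$. These places are not in the support of $G+D'$, so
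$$0\ne f\in L\Big(G+D'-\sum_{i\in I}P_i\Big).$$
This forces $|I|\le m+\deg D'$. The two words therefore agree in at most
$$|I|+|S|\le m+\mathrm{cost}(w)+\mathrm{cost}(w')\le m+4t$$
positions. Hence $d\ge n-m-4t=n-k+1-g+\Delta$. ∎

### 4.1 Asymptotic case

Applying Bound $\mathcal C$ to function fields that attain $A(q)$ gives the following corollary.

**Corollary 4.4 (Bound $\mathcal D$).** *Let $q$ be a prime power and $0<\delta<1-1/A(q)$. Then*
$$\alpha_q^{\rm sys}(\delta)\ge\Big(1-\delta-\frac1{A(q)}\Big)\Big(1+\frac{q-1}{45\,q^4\ln q}\Big).$$
*For square $q$ this holds with $A(q)=\sqrt q-1$.*

*Proof.* Let $\gamma=1/A(q)$ and $\varepsilon=(q-1)/(45q^4\ln q)$. Since $2\beta\le44q^4+2q\le45q^4$, we have $1/(2b\ln q)\ge\varepsilon$.

Fix $R$ with $0<R<(1-\delta-\gamma)(1+\varepsilon)$. Then $R<1$, because $\varepsilon<1/(\sqrt q-1)\le\gamma$. Take function fields with $n\to\infty$ rational places and $g/n\to\gamma$, and let $k=\lfloor Rn\rfloor$. Then $\Delta\ge\varepsilon Rn-O(\log n)$, so Bound $\mathcal C$ applies for large $n$. It gives
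$$d/n\ge1-\gamma-R(1-\varepsilon)-o(1).$$
Since $R(1-\varepsilon)<1-\delta-\gamma$, the right-hand side eventually exceeds $\delta$. Thus $\alpha_q^{\rm sys}(\delta)\ge R$. ∎

## 5 Comparisons with other lower bounds, remarks and conclusion

Table 1 compares the bounds at $\delta=1/2$. The gains over (1) are numerically small, for systematic and for non-linear codes alike. Each of them, however, multiplies the number of codewords by a factor exponential in the length.

| $q$ | GV rate | TVZ rate | Gain of Bound $\mathcal D$ (systematic) | Gain of (2) (non-linear) |
|---|---|---|---|---|
| 49 | 0.3245 | 0.3333 | $1.6\cdot10^{-8}$ | $2.2\cdot10^{-6}$ |
| 64 | 0.3352 | 0.3571 | $7.2\cdot10^{-9}$ | $9.2\cdot10^{-7}$ |
| 121 | 0.3563 | 0.4000 | $1.0\cdot10^{-9}$ | $1.2\cdot10^{-7}$ |
| 256 | 0.3754 | 0.4333 | $1.0\cdot10^{-10}$ | $1.1\cdot10^{-8}$ |

*Table 1. Asymptotic rates, and gains over the TVZ bound, at $\delta=1/2$.*

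Informally, the exponent $3$ of (2) survives for the following reason. There are about $q^j$ cosets of $U_G$, and $t$ poles provide slightly more than $q^j$ polar parts. A character sum estimate, on the other hand, needs about $q^{2j}$ candidates to guarantee that a prescribed coset is hit. Doubling the number of poles would double the cost. Using $2t$ disagreements squares the number of candidates at the original cost, but all these candidates have polar part zero. The sets $E_s+Z_s$ interpolate between the two choices. A set $X$ of cosets is served with just enough poles to tell its members apart, and the rest of the budget is spent on disagreements.

Positive relative distance is the delicate case. When $d\to\infty$ and $d=o(n)$, a standard covering argument shows that systematic encoding costs a vanishing fraction of the redundancy. Indeed, let an optimal code have $q^{n-\rho}$ words. Some $O(nq^\rho)$ of its translates cover $\mathbb F^n$. Pad the message with zeros, find a translate containing it, and append to the message the index of that translate, protected by a GV code of distance $d$. The Hamming bound gives $d+\log n=o(\rho)$, so $(1+o(1))\rho$ check symbols suffice. When $d=\delta n$, protecting the index costs a constant fraction of the length, and this argument no longer preserves the rate.

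In conclusion, the advantage of non-linear codes over the TVZ bound is compatible with systematic encoding. For fixed $\delta$ and large square $q$, systematic codes keep a constant fraction of the gain in (2). We do not know whether they attain (2) exactly, or whether $\alpha_q^{\rm sys}=\alpha_q$. Our proof also gives no efficient encoder, since it uses a matching in a graph of exponential size.
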